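# HOW FAR CAN A KERNEL DISTRIBUTION FUNCTION ESTIMATOR CORRECT ITS OWN BOUNDARY BIAS?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Almi and Sayah correct the boundary bias of the kernel distribution function estimator by adding multiples of its own first two derivatives. We ask what this self-elimination requires of the kernel. Say that a symmetric kernel self-eliminates up to order $m$ if, for each $j\le m$ and at each point of the boundary region, exactly one combination of the first $j$ derivatives reduces the bias to $o(h^j)$. We prove that the moment generating function $M$ of such a kernel has no zero in $|z|\le r/50$ whenever $M(r)\le e^m$. For kernels on $[-1,1]$ with variance $\mu_2$ this gives $m\le 200/\mu_2$, which is sharp up to the constant. A sub-Gaussian kernel of variance one that self-eliminates up to order $m$ is within $C/m$ of the normal law in Kolmogorov distance, where $C$ depends only on the sub-Gaussian constant, and this rate is optimal. Finally, with derivatives taken away from the data points, a rapidly decreasing kernel that is smooth off the origin admits a correction that removes the leading bias and gives a genuine distribution function if and only if its characteristic function is rational.

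2020 *Mathematics Subject Classification.* 62G05, 62G20, 41A50, 60E10.

*Key words and phrases.* Boundary effects, Bias reduction, Kernel estimator, Chebyshev system, Normal approximation.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a distribution function $F$ with density $f$ on $[0,1]$. The kernel estimator of Nadaraya [15] is

$$F_n(x)=\frac1n\sum_{l=1}^nK\left(\frac{x-X_l}{h}\right),\qquad K(x)=\int_{-\infty}^xk(t)\,dt, \tag{1.1}$$

where $k$ is a symmetric probability density with variance $\mu_2$, and $h\to0$. Its bias at interior points is $O(h^2)$, see Azzalini [3]. At a right boundary point $x=1-ch$, $c\ge0$, the bias is

$$-hf(1)\int_{-\infty}^{-c}K(t)\,dt+O(h^2). \tag{1.2}$$

Koláček and Karunamuni [13] remove the first term by generalized reflection, while Tenreiro [17] and Zhang et al. [18] use boundary kernels. For densities and their derivatives, corrections of arbitrary order were given by Gasser et al. [8] and by Bearse and Rilstone [4].

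Almi and Sayah [2] make the estimator correct itself. For a kernel on $[-1,1]$ they consider $F_n+h\Psi(c)F_n'+h^2\alpha F_n''$ and call the device self-elimination. For densities, boundary kernels involving kernel derivatives go back to Jones [9]. The natural continuation is

$$\breve F_n(x)=F_n(x)+\sum_{j=1}^m\Psi_j(c)\,h^jF_n^{(j)}(x),\qquad x=1-ch. \tag{1.3}$$

How large can $m$ be for a given kernel, and can (1.3) be a distribution function?

The closest results that we know concern total positivity. A density is a Pólya frequency function of order $m$, written $PF_m$, if $\det(k(x_i-y_l))\ge0$ for all increasing tuples of length at most $m$. Schoenberg [16] proved that the Laplace transform of a $PF_m$ function that is positive on $(-1,1)$ and zero outside $[-1,1]$ has no zeros in $|\operatorname{Im}z|<m\pi/2$. Khare [12] obtained this from the minors on a smaller domain. Self-elimination only asks that one Wronskian of each order does not vanish on a half-line, and this does not imply even $PF_2$ (Remark 2.3). We show that it nevertheless forces a zero-free disc of the optimal order of magnitude, with or without compact support.

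Michelen and Sahasrabudhe [14] and Eremenko and Fryntov [5] deduce normal approximation from zero-free regions. Their error is the reciprocal of the size of the region, which here would correspond to $m^{-1/2}$. We obtain the optimal rate $m^{-1}$.

Section 2 contains the results and proofs, Section 3 gives exact examples, and Section 4 concludes. As in [2], only the right endpoint is treated.

## 2. ASSUMPTIONS AND MAIN RESULTS

We use the following assumptions, for an integer $m\ge1$.

- $A_1(m)$: $f$ is bounded, and is $m$ times continuously differentiable on some interval $[1-\varepsilon,1]$.
- $A_2(m)$: $k$ is a symmetric probability density, $K\in C^{m-1}$, $K^{(m-1)}$ is Lipschitz, and $|t|^NK^{(j)}(t)$ is essentially bounded for all $N\ge0$ and $1\le j\le m$.

Let $T$ have density $k$ and cumulants $\kappa_j$, and put $M(z)=Ee^{zT}$. Define

$$K_i(c)=\int_0^\infty k(c-y)\frac{y^i}{i!}\,dy\quad(i\ge0),\qquad K_{-j}=K^{(j)},\qquad D_m(c)=\det\big(K_{i-j}(c)\big)_{i,j=1}^m .$$

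Then $K_0=K$ and $K_i'=K_{i-1}$, so $D_m$ is the Wronskian of $K_0,\dots,K_{m-1}$. As $c\to\infty$, the matrix has polynomial growth and is unit lower triangular up to rapidly decreasing errors. Hence $D_m(c)\to1$. For a kernel on $[-1,1]$, $D_m=1$ on $[1,\infty)$.

**Remark 2.1.** *With $Y_l=(1-X_l)/h$, the symmetry of $k$ gives*

$$1-\breve F_n(x)=\frac1n\sum_{l=1}^nW_c(Y_l),\qquad W_c(y)=K(c-y)+\sum_{j=1}^m(-1)^j\Psi_j(c)K^{(j)}(c-y). \tag{2.1}$$

2.1. **The Estimator of Order $m$.** We first reduce the choice of the coefficients to a linear system.

**Theorem 2.1.** *Under $A_1(m)$ and $A_2(m)$, at $x=1-ch$ with $c\ge0$ fixed,*

$$Bias(\breve F_n(x))=\sum_{i=1}^{m+1}(-1)^if^{(i-1)}(1)\,e_i\,h^i+o(h^{m+1}),\qquad Var(\breve F_n(x))=\frac hnf(1)\int_0^\infty W_c^2+o\left(\frac hn\right),$$

*where*

$$e_i=K_i(c)-\frac{c^i}{i!}+\sum_{j=1}^m(-1)^j\Psi_j(c)K_{i-j}(c). \tag{2.2}$$

*The following are equivalent, the bias requirements being imposed for all $F$ satisfying $A_1(m)$.*

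(a) *$D_m(c)\ne0$.*

(b) *Exactly one vector $(\Psi_1(c),\dots,\Psi_m(c))$ gives bias $o(h^m)$.*

(c) *Each term $h^if^{(i-1)}(1)$, $1\le i\le m$, is estimated with bias $o(h^m)$ by a fixed linear combination of $hF_n'(x),\dots,h^mF_n^{(m)}(x)$.*

*Proof.* The density of $Y_1$ is $hf(1-hy)$. If $g$ is bounded and rapidly decreasing, Taylor's formula and dominated convergence give

$$Eg(Y_1)=\sum_{i=1}^{m+1}(-1)^{i-1}f^{(i-1)}(1)h^i\int_0^\infty g(y)\frac{y^{i-1}}{(i-1)!}\,dy+o(h^{m+1}). \tag{2.3}$$

For $g(y)=K^{(j)}(c-y)$ the integral is $K_{i-j}(c)$. Taking $g=W_c-1_{[0,c]}$ gives the bias, and taking $g=W_c^2$ and $g=W_c$ gives the variance. Also

$$E\,h^jF_n^{(j)}(x)=\sum_{i=1}^m(-1)^{i+j}K_{i-j}(c)\,h^if^{(i-1)}(1)+o(h^m).$$

For $f(x)\propto e^x$ all derivatives at $1$ are nonzero, so powers of $h$ can be identified. Thus (b) says that $e_1=\dots=e_m=0$ has a unique solution, and (c) says that the matrix $((-1)^{i+j}K_{i-j}(c))$ is invertible. Both are equivalent to (a). □

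**Definition 2.1.** A kernel *self-eliminates up to order $m$* if it satisfies $A_2(m)$ and $D_1,\dots,D_m$ have no zero in $[0,\infty)$. These determinants are then positive there.

**Remark 2.2.** *For $m=1$, (2.2) gives the function $\Psi(c)=K_1(-c)/K(c)$ of [2]. If this $\Psi$ is kept and $\Psi_2=\alpha$ is added, the bias is $-\alpha hf(1)k(c)+O(h^2)$. The corresponding term $-f(1)k(c)/h$ is missing from the expansion of $EF_n''$ in [2]. The two coefficients must be chosen together, as in Section 3.*

The next lemma is a standard use of total positivity, see Karlin [10]. Its integrand is the density of a Pólya ensemble of random matrices, see Förster et al. [7].

**Lemma 2.1.** *Let $k$ be $PF_m$, satisfy $A_2(m)$, and be either compactly supported or real analytic. Then $k$ self-eliminates up to order $m$.*

*Proof.* For $j\le m$ and $c\ge0$, Andréief's identity gives

$$D_j(c)=\int_{0<y_1<\dots<y_j}\det\left(\frac{y_p^{\,i-1}}{(i-1)!}\right)\det\left(k^{(l-1)}(c-y_p)\right)dy. \tag{2.4}$$

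The first determinant is positive. The second is nonnegative almost everywhere, being the limit of $\varepsilon^{-j(j-1)/2}\det(k(c+(l-1)\varepsilon-y_p))$ as $\varepsilon\downarrow0$.

If the second determinant vanished almost everywhere, so would the Gram determinant of $k,\dots,k^{(j-1)}$ in $L^2(-\infty,c)$. Then $k$ would solve a nontrivial linear differential equation with constant coefficients on $(-\infty,c)$. For compact support this forces $k=0$ there, contrary to $K(c)\ge1/2$. For analytic $k$ the equation holds on $\mathbb R$, and the Fourier transform gives $k=0$. □

2.2. **The Largest Attainable Order.** We use the following theorem of Pólya, see [11, Chapter XI]. If $u_0,\dots,u_{m-1}$ are of class $C^{m-1}$ on an interval and the Wronskians of $u_0,\dots,u_j$ have no zero there for all $j<m$, then for each $j<m$ a nontrivial combination of $u_0,\dots,u_j$ has at most $j$ zeros in that interval.

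**Theorem 2.2.** *Let $k$ self-eliminate up to order $m$, and let $r>0$ satisfy $M(r)\le e^m$. Then $M$ has no zero in $|z|\le r/50$, and*

$$|\kappa_j|\le\frac m{25}\,j!\left(\frac{50}r\right)^j,\qquad j\ge2. \tag{2.5}$$

*Proof.* The function $M$ is even and has nonnegative Taylor coefficients. Suppose that it has a zero in the disc. Take a zero $\zeta$ of least modulus, with $\operatorname{Re}\zeta\ge0$. A change of scale of $k$ only rescales the argument of each $D_j$, so we may assume $|\zeta|=1$ and $r\ge50$. By convexity,

$$\log M(s)\le sm/50,\qquad0\le s\le50. \tag{2.6}$$

Since $1=|M(\zeta)-1|\le M(1)-1$, this forces $m\ge35$. Harnack's inequality for the nonnegative harmonic function $\log M(1)-\log|M(z)|$ on the unit disc gives

$$|1/M(z)|\le M(1)^2\le e^{m/25},\qquad|z|\le1/2. \tag{2.7}$$

*Step 1: functions with the maximal number of zeros.* Put $a=m/8$ and $z(u)=-8\log(1-u/8)$. The Taylor coefficients of $z(u)$ are nonnegative. Define polynomials $q_j$ and $p_j$ of degree $j$ by

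$$e^{z(u)(a-x)}=\sum_{j\ge0}q_j(x)u^j,\qquad\frac{e^{z(u)(a-y)}}{M(z(u))}=\sum_{j\ge0}p_j(y)u^j .$$

Then $k*p_j=q_j$ and $q_j(x)=\frac1{j!}\prod_{i=0}^{j-1}(a+i/8-x)$. Let $x_l=a+(l-\frac12)/8$. Using $i+\frac12\ge(i+1)/2$, we get

$$(-1)^lq_j(x_l)\ge16^{-j}\,\frac{l!\,(j-l)!}{j!}\ge32^{-j},\qquad0\le l\le j. \tag{2.8}$$

Now set

$$v_j(x)=\int_{-\infty}^xk(t)p_j(x-t)\,dt=\sum_{i=0}^jp_j^{(i)}(0)K_i(x).$$

On $|u|=1/3$ we have $|z(u)|<1/2$. Cauchy's estimate and (2.7) give $|p_j(y)|\le3^je^{m/25}e^{(a-y)/2}$ for $y\le0$. Hence, for $x\ge x_0$ and $j<m$,

$$|v_j(x)-q_j(x)|\le3^je^{m/25+a/2}\int_x^\infty k(t)e^{50(t-x)}dt\le3^je^{m/25+m/16+m-50x_0}\le3^je^{-5m}<32^{-j}.$$

Here we used $50x_0=6.25m-3.125$, $m\ge35$ and $96<e^5$.

By (2.8), $v_j$ alternates in sign at $x_0,\dots,x_j$, with $v_j(x_0)>0$. It therefore has $j$ zeros in $(x_0,x_j)$, and Pólya's theorem allows no others in $[0,\infty)$. Thus

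$$v_j(c)>0,\qquad0\le c\le x_0,\quad0\le j<m. \tag{2.9}$$

*Step 2: positivity forces cancellation at $\zeta$.* This step is a finite form of the use of Pringsheim's theorem in the theory of totally positive sequences [1]. Fix $c\in[0,x_0]$ and put

$$N(u)=\int_{-\infty}^ck(t)e^{z(u)(a-c+t)}dt=\sum_{j\ge0}N_ju^j .$$

Near $u=0$,

$$M(z(u))\sum_{j\ge0}v_j(c)u^j=N(u).$$

The series $M(z(u))$ has nonnegative coefficients and constant term $1$. So (2.9) implies $0<v_j(c)\le N_j$ for $j<m$. Since $z(4)=8\log2<6$ and $|a-c+t|\le a+|t|$,

$$\sum_{j\ge0}|N_j|4^j\le Ee^{6(a+|T|)}\le2e^{6a}M(6).$$

Consider

$$G(u)=M(z(u))\sum_{j<m}v_j(c)u^j-N(u).$$

This function is analytic on $|u|\le4$ and has a zero of order at least $m$ at the origin. By (2.6), it is bounded on that disc by $4e^{6a}M(6)^2\le4e^{0.99m}$.

The point $u_0=8(1-e^{-\zeta/8})$ satisfies $z(u_0)=\zeta$ and $|u_0|\le8(e^{1/8}-1)<4e^{-1.3}$. Schwarz's lemma gives

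$$|N(u_0)|=|G(u_0)|\le4e^{-0.31m}.$$

Write $I(c)=\int_{-\infty}^ck(t)e^{\zeta t}dt$. Then $N(u_0)=e^{\zeta(a-c)}I(c)$, and $|e^{\zeta(a-c)}|\ge1$. Hence $|I|\le4e^{-0.31m}$ on $[0,x_0]$.

*Step 3: contradiction.* Integration by parts gives

$$K(x_0)-\frac12=\int_0^{x_0}e^{-\zeta t}\,dI(t)\le\left(2+\frac m8\right)4e^{-0.31m}<\frac14 .$$

But Markov's inequality gives $1-K(x_0)\le e^{m-50x_0}<1/4$. These two bounds are incompatible, so the disc is free of zeros.

Consequently $\log M(z)=\sum\kappa_jz^j/j!$ is analytic on $|z|\le r/50$. Its real part there is at most $\log M(r/50)\le m/50$. Carathéodory's coefficient inequality gives (2.5). □

**Corollary 2.1.** *Let $k$ self-eliminate up to order $m$, and suppose that $\log M(r)\le(Lr)^s$ for all $r>0$, where $1\le s<2$. Then*

$$m\le\left(200L^2/\mu_2\right)^{s/(2-s)}. \tag{2.10}$$

*In particular, $m\le200/\mu_2$ if $k$ is supported by $[-1,1]$.*

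*Proof.* Take $j=2$ and $r=m^{1/s}/L$ in (2.5). For support in $[-1,1]$, take $s=L=1$. □

These bounds are sharp up to the constants.

**Theorem 2.3.** *For $m\ge2$, the density $k_m(t)\propto\cos^{m-1}(\pi t/2)$ on $[-1,1]$ self-eliminates up to order $m$, and*

$$\frac4{\pi^2(m+1)}\le\mu_2(k_m)\le\frac4{\pi^2m}. \tag{2.11}$$

*The factor $1/50$ in the radius of Theorem 2.2 cannot be replaced by a number larger than $\pi/2$. For no $s\in[1,2)$ can $200$ be replaced by $1/5$ in (2.10).*

*Proof.* Schoenberg [16] proved that $\cos^\lambda x$ on $(-\pi/2,\pi/2)$, extended by zero, is $PF_p$ when $p\ge2$ and $\lambda\ge p-2$; see also [12, Theorem 1.5]. The kernel $k_m$ satisfies $A_2(m)$, so Lemma 2.1 applies. Cauchy's cosine integral gives

$$M(z)=\frac{\Gamma(\frac{m+1}2)^2}{\Gamma(\frac{m+1}2+\frac{iz}\pi)\,\Gamma(\frac{m+1}2-\frac{iz}\pi)}=\prod_{l\ge0}\left(1+\frac{z^2}{\omega_l^2}\right),\qquad\omega_l=\pi\left(\frac{m+1}2+l\right). \tag{2.12}$$

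Thus $\mu_2=2\sum\omega_l^{-2}$, and comparison with integrals gives (2.11). We have $M(m)\le e^m$ and $M(i\omega_0)=0$, which proves the assertion on the radius as $m\to\infty$.

Finally,

$$\log M(r)\le\min(r,\mu_2r^2/2)\le\min(r,r^2/m)\le(Lr)^s,\qquad L=m^{1/s-1}.$$

By (2.11), $L^2/\mu_2<5m^{(2-s)/s}$, which proves the last assertion. □

**Remark 2.3.** *For kernels on $[-1,1]$ satisfying $A_2(m)$, positivity of $D_1,\dots,D_m$ is stable under perturbations that are small in $C^{m-2}$. Multiply $k_m$ by a smooth even cutoff, varying on the scale $\varepsilon$, that vanishes on $[1-2\varepsilon,1-\varepsilon]$ and equals $1$ on $[0,1]\setminus[1-3\varepsilon,1-\varepsilon/2]$. Then renormalize. This changes $k_m$ by $O(\varepsilon)$ in $C^{m-2}$. For small $\varepsilon$ the new kernel still self-eliminates up to order $m$, but its support is disconnected, so it is not $PF_2$. The theorems of [12, 16] do not apply to it.*

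2.3. **Distance to the Normal Kernel.** At $s=2$ the order can be infinite, since Lemma 2.1 applies to the normal kernel for every $m$. A high order then has a cost, which we determine exactly up to constants. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.4.** *Let $k$ have variance one, satisfy $\log M(r)\le L^2r^2/2$ for all $r$, and self-eliminate up to order $m$. Then*

$$\sup_t|K(t)-\Phi(t)|\le C_L/m,$$

*where $C_L$ depends only on $L$. The kernels $k_m$, rescaled to variance one, satisfy the hypotheses with $L=1$. For large $m$ their distance to $\Phi$ is at least $\gamma/m$, with $\gamma>0$ absolute.*

*Proof.* Below, $C,B,\gamma_1,\gamma_2$ are positive constants depending only on $L$. We may assume that $m$ is large. Put $\Delta=K-\Phi$ and $S=\sup|\Delta|$.

*Step 1: low frequencies.* Use (2.5) with $r=\sqrt{2m}/L$, and recall that odd cumulants vanish. For $|\xi|\le\tau=\gamma_1\sqrt m$,

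$$|\log M(i\xi)+\xi^2/2|\le\min(C\xi^4/m,\ \xi^2/4).$$

Therefore

$$|M(i\xi)-e^{-\xi^2/2}|\le Cm^{-1}\xi^4e^{-\xi^2/4},\qquad|\xi|\le\tau. \tag{2.13}$$

Let $\psi(t)=(1-\cos\tau t)/(\pi\tau t^2)$ be the Fejér kernel. Fourier inversion gives

$$\sup|\Delta*\psi|\le\frac1{2\pi}\int_{-\tau}^\tau\frac{|M(i\xi)-e^{-\xi^2/2}|}{|\xi|}\,d\xi\le\frac Cm. \tag{2.14}$$

*Step 2: a one-sided bound from $D_2$ and $D_3$.* Put $H=K_1^2-K_0K_2$. For the normal kernel $H>0$, by the analogue of (2.4) with the functions $y$ and $y^2/2$. By (2.13) and the uniform tail bound, $K_0,K_1,K_2$ tend to their normal counterparts as $m\to\infty$, uniformly on $[0,2]$ and over all admissible kernels. For $c\ge2$ we have $K_1(c)\ge c$ and $K_2(c)\le(c^2+1)/2$. It follows that, for large $m$,

$$H\ge\gamma_2,\qquad K_2/K_1^2\le C\qquad\text{on }[0,\infty).$$

The inequality $D_2=K_0^2-K_1k>0$ gives $k<1/K_1$. The inequality

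$$D_3=K_0^3-2K_0K_1k+K_2k^2+Hk'>0$$

then gives $Hk'>-1-K_2/K_1^2$. Hence

$$\Delta''\ge-B\qquad\text{on }[0,\infty). \tag{2.15}$$

*Step 3: removing the smoothing.* We adapt Esseen's argument [6, XVI.3] to (2.15). Suppose $S>0$. Since $\Delta$ is odd and vanishes at infinity, $|\Delta(t_0)|=S$ for some $t_0>0$, and $\Delta'(t_0)=0$. Let $\eta=\sqrt{2S/B}$ and $0\le\theta\le1/8$.

If $\Delta(t_0)=S$, then (2.15) gives $\Delta(t_0+\theta\eta)\ge S-\theta^2S$. If $\Delta(t_0)=-S$, convexity of $\Delta(t)+Bt^2/2$ gives

$$\Delta(t_0+\theta\eta)\le-(1-\theta)S+\theta S+\tfrac12B\eta^2\theta(1-\theta)\le-\tfrac58S .$$

In both cases $\Delta$ has constant sign and modulus at least $S/2$ on an interval of length $\eta/8$.

The mass of $\psi$ outside $[-\eta/16,\eta/16]$ is at most $64/(\pi\tau\eta)$. If this number is at most $1/6$, then $|\Delta*\psi|\ge S/4$ at the midpoint of the interval, and (2.14) gives $S\le C/m$. Otherwise $\eta<384/(\pi\tau)$, and $S=B\eta^2/2\le C/m$. This proves the upper bound.

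*Step 4: optimality.* After rescaling, (2.12) becomes $M(z)=\prod(1+z^2/\nu_l^2)$ with $\nu_l=\omega_l\sqrt{\mu_2(k_m)}$. Here $\sum\nu_l^{-2}=1/2$, so $\log M(r)\le r^2/2$. By (2.11),

$$\nu_0^2\ge m+1,\qquad\delta:=\sum\nu_l^{-4}\ge\frac{m^2}{6(m+1)^3}.$$

For $|\xi|\le\nu_0$ we have $M(i\xi)\le\exp(-\xi^2/2-\delta\xi^4/2)$, and $|M(i\xi)|\le1$ everywhere. Thus, for large $m$,

$$\int\left(e^{-\xi^2/2}-M(i\xi)\right)d\Phi(\xi)\ge\frac{2\gamma}m .$$

The left side equals $\int e^{-t^2/2}\,d(\Phi-K)(t)$, which is at most $2S$ by integration by parts. □

2.4. **Genuine Distribution Functions.** We now leave the coefficients in (1.3) free and ask only for the removal of the term (1.2). In this subsection the regularity in $A_2(m)$ is required only away from the origin. The derivatives of $F_n$ are taken away from the data points.

**Theorem 2.5.**

(a) *Suppose that, for uniform samples of some size $n$, the bias of $\breve F_n(1)$ is $o(h)$ and $\breve F_n(1)\le1$ almost surely for all small $h$. Then $k$ has a rational characteristic function. In particular $k$ does not have compact support, and $k$ is a Laplace density if $m=1$.*

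(b) *Conversely, let $k$ be a symmetric density with a rational characteristic function. There are $m$ and continuous coefficients $\Psi_j(c)$, tending to $0$ as $c\to\infty$, such that for every sample $\breve F_n$ extends to a continuous distribution function on $(-\infty,1]$ with $\breve F_n(1)=1$. Under $A_1(1)$ its bias at $x=1-ch$ is $O(h^2)$. For the Laplace kernel one can take $m=1$.*

*Proof.* Write $\bar K=1-K$. By partial fractions, the characteristic function is rational exactly when $k$ is an exponential polynomial on $(0,\infty)$.

(a) By (2.1), $W_0=\bar K+\sum_j\Psi_j(0)\bar K^{(j)}$ on $(0,\infty)$. If $W_0<0$ on a set of positive measure, then for small $h$ all the $Y_l$ lie in that set with positive probability, and $\breve F_n(1)>1$. Hence $W_0\ge0$ almost everywhere.

The bias is $-h\int_0^{1/h}W_0$, so $\int_0^\infty W_0=0$, and $W_0=0$ almost everywhere. Thus $\bar K$ solves a linear differential equation with constant coefficients on $(0,\infty)$. It is a nonzero exponential polynomial there, and a single exponential if $m=1$.

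(b) On $(0,\infty)$, the derivatives of $k$ span a space of finite dimension $d$. Differentiation $\partial$ acts on this space with spectrum in the open left half-plane, and $\bar K=-\partial^{-1}k$. The map $z\mapsto z^2$ is conformal on that half-plane. Hermite interpolation therefore gives a real polynomial $b(z)=\sum_{i<d}b_iz^i$ with $b(\partial^2)=-\partial^{-1}$ on the space. By symmetry,

$$\bar K(|t|)=\sum_{i<d}b_iK^{(2i+1)}(t),\qquad t\ne0 .$$

Take $m=2d-1$, $\Psi_{2i}=0$ and $\Psi_{2i+1}(c)=b_i\beta(c)$, where

$$\beta(c)=\frac{K_1(-c)}{2K_1(0)-K_1(-c)}$$

decreases from $1$ to $0$. With $t=c-y$, formula (2.1) becomes

$$W_c(y)=K(t)-\beta(c)\bar K(|t|)=(1-\beta(c))K(t)+\beta(c)\,(2K(t)-1)_+ .$$

Both $K$ and $(2K-1)_+$ are continuous distribution functions, and $K\ge(2K-1)_+$. So, for each $y\ge0$, $W_c(y)$ is continuous and nondecreasing in $c$, vanishes at $c=0$, and tends to $1$. This proves the distribution function property.

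Finally, $K_1(c)=c+K_1(-c)$ and $\int_{-\infty}^c\bar K(|t|)\,dt=2K_1(0)-K_1(-c)$. Therefore $\int_0^\infty W_c=c$, and (2.3) gives bias $O(h^2)$. For the Laplace kernel $d=1$. □

## 3. EXAMPLES

For $m=2$, put $g_1=K_1(c)-c$ and $g_2=K_2(c)-c^2/2$. The system (2.2) gives the two coefficients of the estimator of [2]:

$$\Psi=\frac{K(c)g_1-k(c)g_2}{D_2(c)},\qquad\alpha=\frac{K_1(c)g_1-K(c)g_2}{D_2(c)}.$$

With this choice the bias is $O(h^3)$ under $A_1(2)$. Log-concave densities are $PF_2$, so by Lemma 2.1 these formulas hold for every $c\ge0$ for the first three kernels in Table 1. All entries are exact.

TABLE 1. Second order self-elimination at $c=0$

| Kernel | $k(0)$ | $K_1(0)$ | $K_2(0)$ | $D_2(0)$ | $\Psi$ | $\alpha$ |
|---|---|---|---|---|---|---|
| Epanechnikov | 3/4 | 3/16 | 1/20 | 7/64 | 18/35 | 13/140 |
| Biweight | 15/16 | 5/32 | 1/28 | 53/512 | 160/371 | 47/742 |
| Triangular | 1 | 1/6 | 1/24 | 1/12 | 1/2 | 1/12 |
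| Mixture | 2 | 1/8 | 11/384 | 0 | none | none |

The mixture is the unimodal kernel $\frac23(1-|t|)_++\frac43(1-4|t|)_+$. Its equations at $c=0$ are

$$\Psi/2-2\alpha=1/8,\qquad\Psi/8-\alpha/2=11/384,$$

and they are inconsistent.

For the Laplace kernel $k(t)=e^{-|t|}/2$, Theorem 2.5 gives

$$\breve F_n(x)=F_n(x)+\frac{h}{2e^{(1-x)/h}-1}\,F_n'(x).$$

This is the formula of [2] with $\alpha=0$. Up to scale, the Laplace kernel is the only one in our class for which that formula always produces a distribution function.

## 4. CONCLUSIONS

A kernel on $[-1,1]$ that self-eliminates up to order $m$ has variance at most a constant multiple of $1/m$. A standardized sub-Gaussian kernel that does so is within $O(1/m)$ of the normal kernel. Powers of the cosine attain both rates. If the corrected estimator is to be a distribution function, the kernel must have a rational characteristic function, which excludes compact support.

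The numerical constants have not been optimized. The order bounds concern properties (b) and (c) of Theorem 2.1, required at every order up to $m$. At a zero of $D_m$ the system (2.2) has either no solution or infinitely many, and the second case is not excluded. Kernels with exponential tails can self-eliminate to every order, as the logistic kernel does by Lemma 2.1, and we have not classified them.
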